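# The Analytic Permutation Test via Sorted Uniform Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic permutation test of Kashlak, Myroshnychenko and Spektor replaces a simulated p-value by a sub-Gaussian bound. We give a short proof of that bound. If the permutation is generated by sorting independent uniform variables, then the permuted difference of means is a conditional expectation of an independent sum. One use of Jensen's inequality gives the univariate theorem for all group sizes, with a better exponent. The same identity handles functional data, operator data and $k$ samples, without quoting any Khintchine, Kahane or decoupling inequality. These three extensions need corrections to their printed statements, which we supply and show to be necessary.

## 1 Introduction

Permutation tests go back to Fisher and give exact p-values under exchangeability alone. Their drawback is that the statistic must be recomputed for many relabellings of the data. Kashlak, Myroshnychenko and Spektor (2020), hereafter KMS, avoid this by bounding the tail of the permutation distribution. Their central result, Theorem 2.1, is a sub-Gaussian bound for the difference of two sample means. Their Theorems 2.2, 2.3 and 3.1 extend it to functions, operators and $k$ samples.

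In this article, we derive all four bounds from the identity
$$\varepsilon=\frac{2(n+1)}{n}\,\mathrm E[U\mid\varepsilon].$$
Here $U$ is uniform on $[-1,1]^n$, and $\varepsilon$ is the centred vector of labels obtained by assigning the largest coordinates of $U$ to the first group. The complete proof of Theorem 2.1 is this identity, proved in Lemma A.1, followed by the inequalities of Jensen and Markov.

Theorem 2.1 is obtained as printed in KMS, and in a stronger form. The three extensions are false as printed, because a norm can exceed a small $t$ with probability one. We prove them with explicit universal constants above a threshold whose order cannot be lowered. Theorem 2.2 also needs a corrected scale.

Earlier short proofs of such bounds mostly follow one of two routes. The first pairs observations across the groups, swaps within pairs, bounds a conditional Rademacher sum, and then bounds its random variance (Spektor, 2016; Kamath, 2026, Lemma 14). Unequal groups require a further step. KMS use a recursion on the ratio of the group sizes, while Kim et al. (2022, Section 6), building on Dümbgen (1998), average over subsamples of the larger group. The second route constructs a martingale and compares its increments with the sample variance (Barber, 2024; Bence-Muk, 2026, Lemma 2.8). Our proof needs no pairing, subsampling or filtration, and it treats equal and unequal groups alike.

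The closest work is that of Tolstikhin et al. (2015, proof of Theorem 3), to whom the strategy of a conditional expectation followed by Jensen's inequality is due. They treat equal groups, round independent signs to a nearest balanced vector, and evaluate the conditional expectation by a counting argument with several cases. Sorting uniform variables replaces that computation by the mean of an order statistic. Conditioning on ranks is itself classical in the asymptotic theory of rank tests (Hájek, 1961), but we have not seen it used for these bounds.

Sections 2 and 3 state the theorems, numbered as in KMS. Section 4 gives the examples that force the corrections. Appendix A contains two lemmas, and Appendix B deduces the theorems.

## 2 Two sample testing

### 2.1 Univariate data

Let $n=m_1+m_2$ with $m_1,m_2\ge1$. Throughout, the data are fixed and $\pi$ is a uniform random permutation of $\{1,\dots,n\}$. For $X_1,\dots,X_n\in\mathbb R$ with sample variance $s_n^2=(n-1)^{-1}\sum_i(X_i-\bar X)^2>0$, put
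$$T(\pi)=\frac1{s_n}\left[\frac1{m_1}\sum_{j\le m_1}X_{\pi(j)}-\frac1{m_2}\sum_{j>m_1}X_{\pi(j)}\right].$$

**Theorem 2.1 (Univariate data).** *Let $m_1=\kappa m_2$ with $\kappa\ge1$. For all $t\ge0$,*
$$\mathrm P(T(\pi)\ge t)\le\exp\left(-\frac{3m_1^2m_2^2\,t^2}{2(n+1)^2(n-1)}\right)\le\exp\left(-\frac{\kappa nt^2}{2(\kappa+1)^3}\right).$$
*In particular, $\mathrm P(T(\pi)\ge t)\le\exp(-nt^2/(2\lceil\kappa+1\rceil^3))$, which is the bound of KMS.*

It is convenient to encode the two groups by the weights
$$\varepsilon_{\pi(j)}=\begin{cases}2m_2/n,& j\le m_1,\\ -2m_1/n,& j>m_1.\end{cases}\tag{2.1}$$
These sum to zero, and $\sum_i\varepsilon_iX_i$ is $2m_1m_2/n$ times the difference of the permuted group means. When $m_1=m_2$, they are the Rademacher signs with zero sum used by KMS. The remaining theorems hold for every $m_1$ and $m_2$.

### 2.2 Commutative $L^q$ spaces

**Theorem 2.2 (Commutative $L^q$ spaces).** *Let $1\le q<\infty$, and let $X_1,\dots,X_n\in L^q(\mu)$ be real valued and not all zero. Put*
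$$T=\Big\|\sum_i\varepsilon_iX_i\Big\|_{L^q},\qquad \mathcal S=\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_{L^q}.$$
*Then $\mathrm P(T\ge t)\le2\exp(-t^2/(6\mathcal S^2))$ for $t\ge\sqrt{3q}\,\mathcal S$. In particular,*
$$\mathrm P(T\ge t)\le\exp\left(-\frac{t^2}{12\mathcal S^2}\right)\qquad\text{for }t\ge3\sqrt q\,\mathcal S.$$

Write $\|A\|_{S^q}$ for the Schatten norm, the $\ell^q$ norm of the singular values of $A$.

**Remark (On the scale).** KMS use the scale $\|\hat\Sigma^{1/2}\|_{S^q}$, where $\hat\Sigma=(n-1)^{-1}\sum_iX_i\otimes X_i$ for centred continuous functions on an interval. If the interval has length $\ell$ and $q\le2$, Hölder's inequality gives
$$\mathcal S\le\ell^{1/q-1/2}\sqrt{n-1}\,\|\hat\Sigma^{1/2}\|_{S^2}\le\ell^{1/q-1/2}\sqrt{n-1}\,\|\hat\Sigma^{1/2}\|_{S^q}.$$
Theorem 2.2 therefore also holds with the right side in place of $\mathcal S$. The factor $\sqrt{n-1}$ appears in the appendix of KMS but not in their theorem. Example 4.3 shows that it is needed, and that the Schatten scale fails for $q>2$.

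### 2.3 Non-commutative $L^q$ spaces

For matrices or bounded Hilbert space operators $X_1,\dots,X_n$, define
$$\mathcal S_q=\max\left\{\Big\|\Big(\sum_iX_iX_i^*\Big)^{1/2}\Big\|_{S^q},\ \Big\|\Big(\sum_iX_i^*X_i\Big)^{1/2}\Big\|_{S^q}\right\}.$$

**Theorem 2.3 (Non-commutative $L^q$ spaces).** *Let $1\le q<\infty$, $\bar q=\max\{q,2\}$ and $0<\mathcal S_q<\infty$. Then $T=\|\sum_i\varepsilon_iX_i\|_{S^q}$ satisfies*
$$\mathrm P(T\ge t)\le\exp\left(-\frac{t^2}{64\mathcal S_q^2}\right)\qquad\text{for }t\ge\sqrt{32\bar q}\,\mathcal S_q.$$
*For $d\times d'$ matrices with $d,d'>1$, the same holds for $q=\infty$ with $\bar q=8\log\max\{d,d'\}$.*

**Remark (All values of $t$).** Since $2e^{-1/2}>1$, Theorems 2.2 and 2.3 give the respective bounds $2\exp(-t^2/(6q\mathcal S^2))$ and $2\exp(-t^2/(64\bar q\mathcal S_q^2))$ for every $t\ge0$.

## 3 k sample testing

For $k$ samples $X^{(1)},\dots,X^{(k)}\in\mathbb R^m$, the synchronized test uses the $2m\times\binom k2$ matrix $X$ whose columns stack $X^{(a)}$ above $X^{(b)}$ for $a<b$. Its statistic is $T=\|X^{\mathsf T}\varepsilon\|_2$, with $m_1=m_2=m$. The bound does not depend on this structure.

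**Theorem 3.1.** *For any nonzero real matrix $X$ with $n$ rows, $T=\|X^{\mathsf T}\varepsilon\|_2$ satisfies*
$$\mathrm P(T\ge t)\le\exp\left(-\frac{t^2}{24\|XX^{\mathsf T}\|_{S^\infty}}\right)\qquad\text{for }t\ge\sqrt{12\operatorname{tr}(XX^{\mathsf T})}.$$

In particular, this holds with the larger scale $\|XX^{\mathsf T}\|_{S^2}$ used by KMS.

## 4 Examples

The groups are of equal size in this section, so $\mathrm E\varepsilon_i\varepsilon_j=-1/(n-1)$ for $i\ne j$.

**Example 4.1 (A threshold is needed).** Take $n=2$ and $X_2=-X_1\ne0$. In each of Theorems 2.2, 2.3 and 3.1, $T$ is then a positive constant. Hence no bound $\mathrm P(T>t)\le e^{-t^2/C}$ holds for all $t>0$, whatever the finite constant $C$.

**Example 4.2 (Its order in $q$).** Let $\Omega$ be the set of sign vectors of length $n$ with zero sum, with counting measure, and let $X_i(\omega)=\omega_i$. Evaluating $\sum_i\varepsilon_iX_i$ at $\omega=\varepsilon$ shows that $T\ge n$, while $\mathcal S\le2^{n/q}\sqrt n$. For $q=n$, we get $T\ge\frac12\sqrt q\,\mathcal S$ with probability one.

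Disjoint bumps turn this into an example of continuous functions, and diagonal matrices turn it into one for Theorem 2.3. These matrices have size $d\le2^n$, so for $q=\infty$ they give $T\ge\sqrt{\log_2d}\,\mathcal S_\infty$.

**Example 4.3 (The covariance scale).** For the constant functions $X_i=(-1)^i$ on $[0,1]$, we have $\|\hat\Sigma^{1/2}\|_{S^q}^2\le2$ but $\mathrm ET^2=n^2/(n-1)$. Thus a factor of order $\sqrt n$ is needed. In Example 4.1, $T=2\|X_1\|_{L^q}$ and $\|\hat\Sigma^{1/2}\|_{S^q}=\sqrt2\|X_1\|_{L^2}$. For $q>2$, the ratio of these is unbounded over continuous $X_1$.

**Example 4.4 (Many samples).** Let $m=k\ge2$ and let $X^{(a)}$ be the $a$th coordinate vector. Then $T^2=\sum_{a<b}(\varepsilon_a+\varepsilon_{k+b})^2$ and $\tau:=\operatorname{tr}(XX^{\mathsf T})=k(k-1)$. Since $\mathrm ET^2\ge2\tau/3$ and $T^2\le2\tau$, we have $\mathrm P(T^2>\tau/3)\ge1/6$.

The diagonal entries of $XX^{\mathsf T}$ are at most $k$ and the others are $0$ or $1$, so $\|XX^{\mathsf T}\|_{S^2}\le2k^{3/2}$. The bound printed in KMS therefore tends to zero at $t^2=\tau/3$ as $k\to\infty$. A threshold of order $\sqrt\tau$ is needed even if a constant prefactor is allowed.

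## 5 Discussion

The dependence among the labels enters only in Lemma A.1, which compares $\varepsilon$ with an independent vector for every convex function. Any other convex statistic can be treated in the same way. Our constants are not optimal: in the univariate case, the longer arguments of Barber (2024) and Lee and Kim (2026) give an exponent asymptotically $4/3$ times ours. The beta calibration that KMS apply after computing their bounds is a separate step, which we do not study.

## A Inequalities

Let $U=(U_1,\dots,U_n)$ have independent coordinates uniform on $[-1,1]$, and let $\rho=2(n+1)/n\le3$.

### A.1 A Khintchine-type inequality

**Lemma A.1 (Sorting).** *For every convex $F:\mathbb R^n\to\mathbb R$, we have $\mathrm EF(\varepsilon)\le\mathrm EF(\rho U)$. In particular, for $x\in\mathbb R^n$,*
$$\mathrm Ee^{\langle\varepsilon,x\rangle}\le e^{\rho^2\|x\|_2^2/6}\le e^{3\|x\|_2^2/2}.\tag{A.1}$$

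*Proof.* Define $\pi$ by $U_{\pi(1)}>\dots>U_{\pi(n)}$. By symmetry, $\pi$ is uniform and independent of the sorted values. These values cut $[-1,1]$ into $n+1$ exchangeable gaps, so the $j$th largest has mean $1-2j/(n+1)$.

Given $\varepsilon$, the rank of $U_i$ is uniform on $\{1,\dots,m_1\}$ if $\varepsilon_i>0$, and on $\{m_1+1,\dots,n\}$ otherwise. Averaging over these ranks, $\mathrm E[U_i\mid\varepsilon]$ equals $m_2/(n+1)$ in the first case and $-m_1/(n+1)$ in the second. By (2.1), $\varepsilon=\mathrm E[\rho U\mid\varepsilon]$, and Jensen's inequality gives the first claim.

For (A.1), take $F(u)=e^{\langle u,x\rangle}$ and use independence. Since $(2j+1)!\ge6^jj!$, we have $\mathrm Ee^{aU_i}=\sum_{j\ge0}a^{2j}/(2j+1)!\le e^{a^2/6}$. ∎

### A.2 A Kahane–Khintchine-type inequality

The next lemma is needed only for Theorem 2.3. It is a form of the upper non-commutative Khintchine inequality (Lust-Piquard, 1986; Lust-Piquard and Pisier, 1991). We adapt the integration by parts of Tropp (2018, Section 7). Applying it to the $p$th power of the $S^q$ norm makes Kahane's inequality unnecessary. The case $q<2$ is a standard change of density.

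We use Hölder's inequality for Schatten norms: $\|BC\|_{S^a}\le\|B\|_{S^b}\|C\|_{S^c}$ when $1/a=1/b+1/c$.

**Lemma A.2.** *Let $1\le q<\infty$, $p\ge\max\{q,2\}$ and $A=\sum_iU_iX_i$. Then*
$$\big(\mathrm E\|A\|_{S^q}^p\big)^{1/p}\le\sqrt{p-1}\,\mathcal S_q.$$

*Proof.* We may assume $0<\mathcal S_q<\infty$. The number $\mathcal S_q$ is the larger of the $S^q$ norms of the block row and the block column formed by the $X_i$. Hence each $X_i$ lies in $S^q$, and both sides are continuous in the $X_i$ for that norm. By density of the finite rank operators, it suffices to treat matrices.

Replacing $X_i$ by $\left(\begin{smallmatrix}0&X_i\\X_i^*&0\end{smallmatrix}\right)$ multiplies the left side by $2^{1/q}$ and the right side by at most $2^{1/q}$. So assume that the $X_i$ are self-adjoint. Put $V=\sum_iX_i^2$ and scale so that $\mathcal S_q^q=\operatorname{tr}V^{q/2}=1$.

*Case $q\ge2$.* Let $\phi(a)=|a|^q$, $f=\operatorname{tr}\phi(A)$ and $F=f^{p/q}=\|A\|_{S^q}^p$, regarded as functions of $U$. In an eigenbasis of $A$, with eigenvalues $a_j$, the Daleckii–Krein formulas read
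$$\partial_if=\sum_j\phi'(a_j)(X_i)_{jj},\qquad \partial_i^2f=\sum_{j,l}\frac{\phi'(a_j)-\phi'(a_l)}{a_j-a_l}\,|(X_i)_{jl}|^2,$$
where the quotient means $\phi''(a_j)$ if $a_j=a_l$. (For monomials these follow from the product rule. They pass to $\phi$ by polynomial approximation in $C^2$ on a compact interval.)

Put
$$b_i=\operatorname{tr}(|A|^{q-2}X_i^2)=\sum_{j,l}|a_j|^{q-2}|(X_i)_{jl}|^2.$$
The Cauchy–Schwarz inequality gives $(\partial_if)^2\le q^2fb_i$. By the mean value theorem, each quotient is at most $q(q-1)(|a_j|^{q-2}+|a_l|^{q-2})$, so $\partial_i^2f\le2q(q-1)b_i$. Where $A\ne0$, which holds almost surely, convexity of $F$ and the chain rule now give
$$0\le\partial_i^2F\le\big[2p(q-1)+p(p-q)\big]f^{p/q-1}b_i\le2p(p-1)\|A\|_{S^q}^{p-q}\,b_i.$$
Moreover, $\sum_ib_i=\operatorname{tr}(|A|^{q-2}V)\le\|A\|_{S^q}^{q-2}$ by Hölder's inequality.

The function $F$ is $C^2$ along every coordinate line, since on a line through a zero of $A$ it is a multiple of $|u-u_0|^p$. It is also homogeneous of degree $p$. Euler's identity and integration by parts on $[-1,1]$ therefore yield
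$$p\,\mathrm EF=\sum_i\mathrm E[U_i\,\partial_iF]=\sum_i\mathrm E\Big[\frac{1-U_i^2}{2}\,\partial_i^2F\Big]\le p(p-1)\,\mathrm E\|A\|_{S^q}^{p-2}\le p(p-1)(\mathrm EF)^{1-2/p}.$$
Thus $(\mathrm EF)^{2/p}\le p-1$.

*Case $q<2$.* Every $X_i$ vanishes on $\ker V$, so we may restrict to its orthogonal complement and assume that $V$ is invertible. Let $W=V^{(2-q)/4}$, $Y_i=W^{-1}X_i$ and $1/r=1/q-1/2$. Then
$$\|W\|_{S^r}^r=\operatorname{tr}V^{q/2}=1,\qquad\sum_i\|Y_i\|_{S^2}^2=\operatorname{tr}(W^{-2}V)=1.$$
Hölder's inequality gives $\|A\|_{S^q}\le\|\sum_iU_iY_i\|_{S^2}$. Apply the case $q=2$, already proved for arbitrary matrices, to the $Y_i$. ∎

## B Proofs of main theorems

*Proof of Theorem 2.1.* Let $x_i=(X_i-\bar X)/s_n$. Then $\|x\|_2^2=n-1$ and $T(\pi)=\frac{n}{2m_1m_2}\langle\varepsilon,x\rangle$. By (A.1),
$$\mathrm Ee^{\lambda T(\pi)}\le e^{v\lambda^2/2},\qquad v=\frac{(n+1)^2(n-1)}{3m_1^2m_2^2}.$$
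Markov's inequality with $\lambda=t/v$ gives the first bound. For the second, $n+1\le3m_1$ and $n^2-1\le n^2$ give $v\le n^2/(m_1m_2^2)=(\kappa+1)^3/(\kappa n)$. ∎

*Proof of Theorem 2.2.* Scale so that $\mathcal S=1$, and let $\sigma=(\sum_iX_i^2)^{1/2}$. Then $d\nu=\sigma^q\,d\mu$ is a probability measure on $\{\sigma>0\}$, and $T=\|Z\|_{L^q(\nu)}$ for $Z=\sum_i\varepsilon_iX_i/\sigma$. At each point, $Z$ is the inner product of $\varepsilon$ with a unit vector.

Take $p=t^2/3\ge q$. The inequalities of Markov and Jensen, the bound $y\le e^{y-1}$, and (A.1) give
$$\mathrm P(T\ge t)\le\int\mathrm E(|Z|/t)^p\,d\nu\le e^{-p}\int\mathrm Ee^{p|Z|/t}\,d\nu\le2e^{-p+3p^2/(2t^2)}=2e^{-t^2/6}.$$
If $t\ge3\sqrt q$, then $e^{t^2/12}\ge e^{3/4}>2$, which gives the second claim. ∎

*Proof of Theorem 2.3.* Scale so that $\mathcal S_q=1$, and take $p=t^2/32\ge\bar q$. For finite $q$, Lemmas A.1 and A.2 give $\mathrm ET^p\le(9p)^{p/2}$.

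For $q=\infty$, bound the operator norm by the $S^p$ norm and note that $\mathcal S_p\le\max\{d,d'\}^{1/p}\le e^{1/8}$. The same lemmas give $\mathrm ET^p\le(9e^{1/4}p)^{p/2}$. Since $9e^{5/4}<32$, in both cases
$$\mathrm P(T\ge t)\le t^{-p}\,\mathrm ET^p\le(9e^{1/4}/32)^{p/2}\le e^{-p/2}=e^{-t^2/64}.\qquad∎$$

*Proof of Theorem 3.1.* Scale so that the eigenvalues $\lambda_j$ of $X^{\mathsf T}X$ have maximum $1$, and let $\tau=\sum_j\lambda_j$. As in Hsu et al. (2012), we linearize the square with a standard Gaussian vector $g$ independent of $\varepsilon$. Applying (A.1) for fixed $g$,
$$\mathrm Ee^{T^2/12}=\mathrm Ee^{\langle\varepsilon,Xg\rangle/\sqrt6}\le\mathrm Ee^{\|Xg\|_2^2/4}=\prod_j(1-\lambda_j/2)^{-1/2}\le e^{\tau/2}.$$
The last step uses $-\log(1-y)\le2y$ on $[0,1/2]$. Hence $\mathrm P(T\ge t)\le e^{\tau/2-t^2/12}$, which is at most $e^{-t^2/24}$ when $t^2\ge12\tau$. ∎
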